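\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}

\title{SUGM: A Split Framework Attaining the Heavy-Ball Rate Globally\\
in Smooth and Strongly Convex Optimization with Linear Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\ell(Ax)+\frac{\mu}{2}\|x\|^2+\psi(x)$, where $\ell$ is a smooth
convex loss and $\psi$ is a convex regularizer. Let $\kappa$ be the condition number. The adaptive
UGM methods of Zhou, Ma and Yang use one product with $A$, one with $A^\top$ and two evaluations
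of $\nabla\ell$ per iteration, and contract a Lyapunov function by about $1-\sqrt{2/\kappa}$. The
best factor available to black-box methods is about $1-2/\sqrt\kappa$. We propose a split
framework, SUGM, that goes past this barrier. With the same two evaluations its factor is about
$1-2\sqrt{3/\kappa}$. With three evaluations its factor is exactly
$(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^2$, the heavy-ball factor for quadratics, from every
starting point and for every loss. With varying parameters it satisfies the Chebyshev error bound
at every iteration. For each number of matrix--vector products, both three-evaluation bounds are
optimal among deterministic methods, including their constants.
\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C60, 65K05

\section{Introduction}
Let $A\in\R^{m\times n}$, let $\ell:\R^m\to\R$ be convex and $L_\ell$-smooth, and let $\psi$ be a
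proper closed convex function with an available proximal map. For $\mu>0$ we consider
\begin{equation}\label{pro}
\min_{x\in\R^n}F(x):=f(x)+\psi(x),\qquad f(x):=\ell(Ax)+\frac\mu2\|x\|^2 .
\end{equation}
Fix $L>\mu$ with $L\ge\mu+L_\ell\|A\|^2$ and put $\kappa:=L/\mu$. We write $x^*$ for the minimizer
and $F_*:=F(x^*)$. The function $f$ lies in the class $\mathcal F_{\mu,L}$ of $L$-smooth,
$\mu$-strongly convex functions, and every member of that class arises with $A=I$. In ridge,
logistic and softmax regression, $A$ is the data matrix. The dominant cost is then a \emph{pass},
by which we mean one product with $A$ and one with $A^\top$. Evaluating $\nabla\ell$ takes only
$O(m)$ operations in these examples.

When $F$ is quadratic, Polyak's heavy-ball method \cite{P64}
\begin{equation}\label{hb}\tag{HB}
x^{k+1}=x^k-\frac{(1-\rho_*)^2}{\mu}\nabla f(x^k)+\rho_*^2(x^k-x^{k-1}),\qquad
\rho_*:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
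\end{equation}
reduces the squared error at the optimal asymptotic rate $\rho_*^2\approx1-4/\sqrt\kappa$ per pass
\cite{N92}. On $\mathcal F_{\mu,L}$ it may fail to converge \cite{LRP16,GTD25}. Zhou, Ma and Yang
\cite{ZMY26} interpret accelerated methods as \eqref{hb} stabilized by a gradient step, and call
the resulting framework UGM. Their main theorems give a Lyapunov inequality
$G_{k+1}\le\varrho G_k$ on $\mathcal F_{\mu,L}$. The smallest factor they allow is
\begin{equation}\label{ugmrate}
\varrho_{\rm UGM}=\frac{\sqrt{1+8\kappa}-3}{\sqrt{1+8\kappa}+1}\approx1-\sqrt{2/\kappa},
\qquad\text{which solves }\kappa(1-\varrho)^2=1+\varrho .
\end{equation}
This is also the factor of SC-OGM \cite{PPR23}. Their variants UGM-II and UGM-III use one more
directional derivative per iteration. They observe that, once products with $A$ are cached, it
costs a second evaluation of $\nabla\ell$ and no further pass. The extra evaluation helps in their
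experiments but does not improve their guarantee.

We ask \textbf{how much a few extra evaluations of the loss can improve the worst-case rate per
pass}. Three lines of earlier work bear on this question.
\begin{itemize}
\item \textbf{Optimal black-box methods.} The triple momentum (TM) method \cite{VFL18} and ITEM
\cite{TD23} attain the factor $(1-1/\sqrt\kappa)^2$, and \cite{UTDT26} extends them to
$\psi\ne0$. No deterministic method that sees $f$ only through values and gradients has a better
factor in high dimension \cite{DT22}.
\item \textbf{Faster asymptotic rates.} For twice continuously differentiable $f$, C2M \cite{VL25}
and HNAG$^{++}$ \cite{CX25} reach about $1-2\sqrt{2/\kappa}$. These rates are asymptotic and do
not hold uniformly over the class.
\item \textbf{Methods that use the structure.} Subspace searches with cached products appear in
\cite{NZ05}. The primal--dual method of \cite{CP11} uses the proximal map of $\ell$ and has a
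guaranteed factor of about $1-2/\sqrt\kappa$. Lan and Zhou \cite{LZ18} replace the dual proximal
step by a gradient at an averaged point. Sliding methods \cite{LO22} count different oracles
separately, with bounds that are sharp up to constant factors.
\end{itemize}

\subsection{The proposed framework and contributions}
Divide $F$ by $\mu$, replace $A$ by $\sqrt{L_\ell/\mu}\,A$, and rescale the argument of $\ell$
accordingly. We may then assume throughout that
\begin{equation}\label{norm}
\mu=1,\qquad L_\ell=1,\qquad\|A\|^2\le\kappa-1 .
\end{equation}
Given $x^0$, set $v^1=Ax^0$ and $p^1=\nabla\ell(v^1)$. For $q_k,\rho_k\in(0,1)$ and
$\eta_k:=\frac{1-q_k}{1+q_k}$, the split framework SUGM performs, for $k\ge1$,
\begin{subequations}\label{sugm}
\begin{align}
z^k&=x^{k-1}-\eta_k\big(x^{k-1}+A^\top p^k\big),\label{s-z}\\
\hat x^k&=\prox_{\eta_k\psi}(z^k),\label{s-hat}\\
x^k&=\hat x^k+q_k(\hat x^k-x^{k-1}),\label{s-x}\\
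s^k&=\text{output of a loss routine applied to }(Ax^k,p^k),\label{s-s}\\
p^{k+1}&=s^k+\rho_k(s^k-p^k).\label{s-p}
\end{align}
\end{subequations}
A \emph{loss routine} evaluates $\nabla\ell$ a fixed number of times and never uses $A$. It
remembers its last evaluation point $v^k$. Section~\ref{sec:routines} gives two routines, R2 and
R3, with two and three evaluations. Computing $\hat x^N$ takes exactly $N$ passes. Our
contributions are as follows.
\begin{enumerate}
\item[(i)] With R2, an iteration costs the same as one of UGM-II or UGM-III. We prove Q-linear
convergence with factor $\rho_\circ^2$, where
\[
\rho_\circ:=\frac{\kappa+1-\sqrt{3\kappa+1}}{\kappa}\approx1-\sqrt{3/\kappa}.
\]
For every $\kappa>1$, this factor is smaller than both $\varrho_{\rm UGM}^2$ and the black-box
optimum $(1-1/\sqrt\kappa)^2$. With R3 the factor is exactly $\rho_*^2$
(Theorem~\ref{thm:fixed}).
\item[(ii)] With R3 and varying parameters, we prove
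$\|\hat x^N-x^*\|\le\|x^0-x^*\|/T_N(\frac{\kappa+1}{\kappa-1})$ for all $N\ge1$, where $T_N$ is the
Chebyshev polynomial of the first kind (Theorem~\ref{thm:cheb}).
\item[(iii)] Neither bound for R3 can be improved for any $N$, even by a method that knows $\ell$
completely (Theorem~\ref{thm:lower}). Measured in passes, problem \eqref{pro} is therefore exactly
as hard as ridge regression.
\end{enumerate}
To our knowledge, these are the first global guarantees for \eqref{pro} that beat the TM factor
per pass using only gradients of $\ell$. Table~\ref{tab} compares the rates. The gain is in the
number of passes. If evaluating $\nabla\ell$ dominates the cost, as it does for $A=I$, then TM and
ITEM remain optimal.

\begin{table}[htbp]
\centering
\begin{tabular}{lclll}
\toprule
Method & $\nabla\ell$ per pass & Factor per pass & Scope & Ref.\\
\midrule
SC-OGM, UGM-I & 1 & $1-\sqrt{2/\kappa}$ & global & \cite{PPR23,ZMY26}\\
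UGM-II, UGM-III & 2 & $1-\sqrt{2/\kappa}$ & global & \cite{ZMY26}\\
TM, ITEM, Prox-ITEM & 1 & $1-2/\sqrt\kappa$ & global & \cite{VFL18,TD23,UTDT26}\\
C2M, HNAG$^{++}$ & 1 & $1-2\sqrt{2/\kappa}$ & asymptotic, $C^2$ & \cite{VL25,CX25}\\
HB, Chebyshev & 1 & $1-4/\sqrt\kappa$ & quadratics & \cite{P64,GV61}\\
\midrule
SUGM with R2 & 2 & $1-2\sqrt{3/\kappa}$ & global & this work\\
SUGM with R3 & 3 & $1-4/\sqrt\kappa$ & global, optimal & this work\\
\bottomrule
\end{tabular}
\caption{Contraction factors for the squared error, to leading order as $\kappa\to\infty$.}
\label{tab}
\end{table}

\subsection{Preliminaries and notation}
Norms are Euclidean, $\|A\|$ is the spectral norm, and
$\prox_{\eta\psi}(z):=\arg\min_x\{\eta\psi(x)+\frac12\|x-z\|^2\}$. Proximal maps are nonexpansive.
Since $\ell$ is convex and $1$-smooth, \cite[Thm.~2.1.5]{N18} gives
\begin{equation}\label{coco}
\ell(v')\ge\ell(v)+\ip{\nabla\ell(v)}{v'-v}+\tfrac12\|\nabla\ell(v')-\nabla\ell(v)\|^2
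\qquad\text{for all }v,v'\in\R^m .
\end{equation}
Superscripts count iterations of \eqref{sugm}. Subscripts on vectors count evaluations inside one
call of a routine. In iteration $k$ we write $\rho=\rho_k$ and
\begin{equation}\label{inner}
c:=\frac{1+\rho}{1-\rho},\qquad v_0:=v^k,\qquad s_j:=\nabla\ell(v_j),\qquad y_j:=v_j-s_j .
\end{equation}
The vector $y_0$ is already known from the previous iteration.

\section{SUGM contains the heavy-ball and primal--dual methods}\label{sec:routines}
Two choices of \eqref{s-s} explain the design of the routines.

\paragraph{Perspective 1: One plain evaluation gives \eqref{hb}.}
Let $\psi=0$ and $q_k=\rho_k=\rho_*$, and take
\begin{equation}\label{plain}
s^k=p^k+c^{-1}\big(\nabla\ell(Ax^k)-p^k\big).
\end{equation}
Then $x^k=\rho_*x^{k-1}-(1-\rho_*)A^\top p^k$ and
$p^{k+1}=\rho_*p^k+(1-\rho_*)\nabla\ell(Ax^k)$. Eliminating $p^k$ yields \eqref{hb}. UGM stabilizes
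this recursion with a gradient step on $f$. We use instead the gradient steps
$y_j=v_j-\nabla\ell(v_j)$ on the loss, which need no pass.

\paragraph{Perspective 2: An implicit evaluation gives a primal--dual method.}
Suppose that $s^k$ solves
\begin{equation}\label{implicit}
s^k=\nabla\ell\big(Ax^k-(c-1)(s^k-p^k)\big).
\end{equation}
This is a proximal step on the conjugate of $\ell$, and \eqref{sugm} becomes an over-relaxed
primal--dual iteration. It is closely related to \cite{CP11,C13}, to Peaceman--Rachford splitting
\cite{GB17,OV20}, and, for linear problems, to the over-relaxation and cyclic Chebyshev methods of
\cite{GV61}. We claim no novelty for this implicit form. However, \eqref{implicit} is itself a
minimization problem with condition number $c$, which is of order $\sqrt\kappa$. Our main
observation is that three explicit evaluations can replace it without any loss in the error bounds.

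\medskip
\noindent\textbf{Routine R3 (three evaluations).} With $h:=Ax^k+(c-1)p^k$ and
$\omega:=\frac{(c-1)(c^2-c-1)}{(c+1)^2}$, compute
\begin{equation}\label{R3}
\begin{aligned}
v_1&=y_0+\frac1c(h-y_0),\\
v_2&=v_1+\frac{(c-1)(2c+1)}{(c+1)^2}(y_1-y_0),\\
v_3&=y_2+\frac1c\big(h-y_2-\omega(s_2-s_1)\big).
\end{aligned}
\end{equation}
Store $v^{k+1}=v_3$ and return $s^k=\pi_1s_1+\pi_2s_2+\pi_3s_3$, where
\[
\pi_1:=\frac{c-1}{4c},\qquad\pi_2:=\frac{(c-1)(2c+1)}{4c^2},\qquad\pi_3:=\frac{(c+1)^2}{4c^2},
\qquad\pi_1+\pi_2+\pi_3=1 .
\]

\noindent\textbf{Routine R2 (two evaluations).} This routine is used with constant $\rho$ and keeps
one more vector $e^k$, with $e^1=p^1$. With $d:=(1-\rho)Ax^k+\frac{\rho(4-\rho)}2p^k$, compute
\begin{equation}\label{R2}
\begin{aligned}
v_1&=\rho y_0+d-\frac{\rho(2-\rho)}2e^k,\\
v_2&=\rho(y_1-s_1)+d+\frac{\rho^2}2e^k,\\
e^{k+1}&=\rho e^k+(2-\rho)s_1-s_2 .
\end{aligned}
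\end{equation}
Store $v^{k+1}=v_2$ and return $s^k=(\rho s_1+s_2)/(1+\rho)$.

\begin{remark}
If $\ell(v)=\frac12\|v-b\|^2$, then every $y_j$ equals $b$. Hence $v_1=v_2=v_3$ in R3, and R3
returns \eqref{plain}. On ridge regression, SUGM with R3 and $q_k=\rho_k=\rho_*$ is thus Polyak's
method itself, apart from the first step.
\end{remark}

\section{Unified analysis via Lyapunov functions}\label{sec:analysis}
We first move the solution to the origin. We then prove separate inductive relations for the primal
update and for the routines, and add them.

\begin{lemma}[Centering]\label{lem:center}
To analyze SUGM with R2 or R3, we may assume that
\begin{equation}\label{center}
x^*=0,\qquad\ell(0)=\psi(0)=0,\qquad\nabla\ell(0)=0,\qquad0\in\partial\psi(0).
\end{equation}
\end{lemma}
\begin{proof}
Let $v^*=Ax^*$, $s^*=\nabla\ell(v^*)$ and $\xi^*=-x^*-A^\top s^*\in\partial\psi(x^*)$. Define
\[
\ell_0(v)=\ell(v^*+v)-\ell(v^*)-\ip{s^*}{v},\qquad
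\psi_0(x)=\psi(x^*+x)-\psi(x^*)-\ip{\xi^*}{x}.
\]
These functions satisfy \eqref{center}, and
$F(x^*+x)-F_*=\ell_0(Ax)+\frac12\|x\|^2+\psi_0(x)$. Consider the values
\[
x^k=\hat x^k=x^*,\quad z^k=x^*+\eta_k\xi^*,\quad v_j=v^*,\quad y_j=v^*-s^*,\quad
s_j=s^k=p^k=e^k=s^* .
\]
They satisfy every linear equation of \eqref{sugm} and of the routines. For \eqref{R3}, this
follows from $h=(v^*-s^*)+cs^*$. For \eqref{R2}, it follows from
$d=(1-\rho)v^*+(2\rho-\rho^2/2)s^*$. Moreover,
\[
\nabla\ell(v^*+v)=s^*+\nabla\ell_0(v),\qquad
\prox_{\eta\psi}(x^*+\eta\xi^*+z)=x^*+\prox_{\eta\psi_0}(z).
\]
Subtracting these values from the iterates therefore gives the iterates of the same method for
$(\ell_0,\psi_0)$, started at $x^0-x^*$.
\end{proof}

All proofs in this section and the next assume \eqref{center}, and the Lyapunov functions are
written in the centered variables. In particular, $\psi\ge0$ and $\|\hat x^k\|\le\|z^k\|$. Define
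\[
E(v):=\ell(v)-\tfrac12\|\nabla\ell(v)\|^2 .
\]
This is the residual used in \cite{KF16,PPR23,TD23,ZMY26}, applied here to $\ell$. The next
inequality is the standard one behind those analyses.

\begin{lemma}[Inductive relation for one evaluation]\label{lem:step}
We have $E\ge0$. For any points $v_{j-1},v_j$ and any $\tau\in[0,1]$, in the notation
\eqref{inner},
\begin{equation}\label{step}
E(v_j)\le\tau E(v_{j-1})+\ip{s_j}{y_j-\tau y_{j-1}} .
\end{equation}
\end{lemma}
\begin{proof}
Taking $v=0$ in \eqref{coco} shows that $E\ge0$. Taking $v=v_j$ and expanding the square gives
\[
E(v_j)\le E(v')+\ip{s_j}{y_j-(v'-\nabla\ell(v'))}.
\]
Add the cases $v'=v_{j-1}$ and $v'=0$ with weights $\tau$ and $1-\tau$.
\end{proof}

\begin{lemma}[Inductive relation for the primal update]\label{lem:primal}
For all $k\ge1$, with $q=q_k$,
\begin{equation}\label{primal}
\|x^k\|^2+(1-q)\ip{Ax^k}{p^k}\le q^2\|x^{k-1}\|^2-q(1-q)\ip{Ax^{k-1}}{p^k}.
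\end{equation}
\end{lemma}
\begin{proof}
Since $(z^k-\hat x^k)/\eta_k\in\partial\psi(\hat x^k)$ and $0\in\partial\psi(0)$, monotonicity gives
$\ip{\hat x^k}{\hat x^k-z^k}\le0$. By \eqref{s-x} and \eqref{s-z},
\[
(1+q)\hat x^k=x^k+qx^{k-1},\qquad(1+q)z^k=2qx^{k-1}-(1-q)A^\top p^k .
\]
Hence $\ip{x^k+qx^{k-1}}{x^k-qx^{k-1}+(1-q)A^\top p^k}\le0$, which is \eqref{primal}.
\end{proof}

For the routines we track
\begin{equation}\label{Dk}
D_k:=E(v^k)+\gamma\|p^k\|^2+(1-\gamma)\|e^k\|^2,\qquad
\gamma:=\begin{cases}1&\text{for R3},\\1-\rho/4&\text{for R2}.\end{cases}
\end{equation}
The term in $e^k$ is absent for R3.

\begin{lemma}[Inductive relation for the routines]\label{lem:dual}
For both routines and all $k\ge1$, with $\rho=\rho_k$,
\begin{equation}\label{dual}
D_{k+1}-(1-\rho)\ip{Ax^k}{p^{k+1}}\le\rho^2D_k+\rho(1-\rho)\ip{Ax^k}{p^k}.
\end{equation}
Moreover,
\begin{equation}\label{init}
D_1\le\ip{Ax^0}{p^1},\qquad D_1\le2\ell(Ax^0).
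\end{equation}
\end{lemma}
\begin{proof}
We have $D_1=E(v^1)+\|p^1\|^2$. The first bound in \eqref{init} is \eqref{step} with $\tau=0$. The
second follows from $E(v^1)\le2E(v^1)$.

By \eqref{s-p}, $p^{k+1}+\rho p^k=(1+\rho)s^k$. Thus \eqref{dual} is equivalent to
\begin{equation}\label{goal}
D_{k+1}-\rho^2D_k\le(1-\rho^2)\ip{Ax^k}{s^k},
\end{equation}
and
\begin{equation}\label{pid}
\|p^{k+1}\|^2-\rho^2\|p^k\|^2=(1-\rho^2)\ip{s^k}{cs^k-(c-1)p^k}.
\end{equation}

\emph{Routine R3.} Put $c_1=c_3=c$, $c_2=\frac{(c+1)^2}{2c+1}$ and $\tau_j=1-1/c_j\in(0,1)$. Let
\[
u_j:=y_{j-1}+c_j(y_j-y_{j-1})=c_j(y_j-\tau_jy_{j-1}).
\]
From \eqref{R3} we get $u_1=h-cs_1$ and
$u_2=y_1+(c-1)(y_1-y_0)-c_2(s_2-s_1)=u_1-c_2(s_2-s_1)$. Writing $a=s_2-s_1$ and $a'=s_2-s_3$, we
therefore have
\begin{equation}\label{us}
u_1=h-cs_1,\qquad u_2=h-cs_2+(c-c_2)a,\qquad u_3=h-cs_3-\omega a .
\end{equation}
Since $\rho=\frac{c-1}{c+1}$, $1-\rho^2=\frac{4c}{(c+1)^2}$ and $\tau_2=\frac{c^2}{(c+1)^2}$,
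\[
\tau_1\tau_2\tau_3=\rho^2,\qquad
\Big(\frac{\tau_2\tau_3}{c_1},\frac{\tau_3}{c_2},\frac1{c_3}\Big)=(1-\rho^2)(\pi_1,\pi_2,\pi_3).
\]
Applying \eqref{step} with $\tau_1,\tau_2,\tau_3$ in turn gives
\begin{equation}\label{chain}
E(v_3)-\rho^2E(v_0)\le(1-\rho^2)\sum_{j=1}^3\pi_j\ip{s_j}{u_j}.
\end{equation}
We now use the two identities
\[
\pi_2(c-c_2)=\pi_3\omega=\frac{(c-1)(c^2-c-1)}{4c^2},
\]
\[
\sum_j\pi_j\|s_j\|^2-\|s^k\|^2=\pi_1\|a\|^2+\pi_3\|a'\|^2-\|\pi_1a+\pi_3a'\|^2 .
\]
Together with \eqref{us}, they give $\sum_j\pi_j\ip{s_j}{u_j}=\ip{s^k}{h-cs^k}-R$, where
\begin{align*}
R&=c\pi_1(1-\pi_1)\|a\|^2+c\pi_3(1-\pi_3)\|a'\|^2-(2c\pi_1\pi_3+\pi_3\omega)\ip{a}{a'}\\
&=\frac{c-1}{16c^3}\Big[(3c+1)\big(c^2\|a\|^2+(c+1)^2\|a'\|^2\big)-2c(3c^2-1)\ip{a}{a'}\Big].
\end{align*}
Because $c^2\|a\|^2+(c+1)^2\|a'\|^2\ge2c(c+1)|\ip{a}{a'}|$ and $0<3c^2-1<(3c+1)(c+1)$, we have
$R\ge0$. Adding \eqref{chain} and \eqref{pid}, and using $h-(c-1)p^k=Ax^k$, proves \eqref{goal}.

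\emph{Routine R2.} Put $\sigma=\rho s_1+s_2=(1+\rho)s^k$ and $\sigma'=(2-\rho)s_1-s_2$. By
\eqref{R2},
\[
y_1-\rho y_0=d-s_1-\tfrac{\rho(2-\rho)}2e^k,\qquad
y_2-\rho y_1=d-\rho s_1-s_2+\tfrac{\rho^2}2e^k .
\]
Applying \eqref{step} twice with $\tau=\rho$ yields
\begin{align*}
E(v_2)-\rho^2E(v_0)&\le\ip{\sigma}{d}-\tfrac{\rho^2}2\ip{\sigma'}{e^k}
-\big(\rho\|s_1\|^2+\rho\ip{s_1}{s_2}+\|s_2\|^2\big)\\
&=\ip{\sigma}{d}-\tfrac{\rho^2}2\ip{\sigma'}{e^k}-\gamma\|\sigma\|^2-\tfrac\rho4\|\sigma'\|^2 .
\end{align*}
Since $e^{k+1}=\rho e^k+\sigma'$ and $p^{k+1}=\sigma-\rho p^k$, we also have
\begin{align*}
\tfrac\rho4\big(\|e^{k+1}\|^2-\rho^2\|e^k\|^2\big)
&=\tfrac\rho4\|\sigma'\|^2+\tfrac{\rho^2}2\ip{\sigma'}{e^k},\\
\gamma\big(\|p^{k+1}\|^2-\rho^2\|p^k\|^2\big)&=\gamma\|\sigma\|^2-2\gamma\rho\ip{\sigma}{p^k}.
\end{align*}
The sum of these three relations is
$D_{k+1}-\rho^2D_k\le\ip{\sigma}{d-2\gamma\rho p^k}=(1-\rho)\ip{\sigma}{Ax^k}$, which is
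\eqref{goal}.
\end{proof}

For constant parameters, the Lyapunov function is
\begin{equation}\label{Vk}
V_k:=\rho\|x^{k-1}\|^2-(1-\rho)\ip{Ax^{k-1}}{p^k}+D_k .
\end{equation}

\begin{theorem}\label{thm:fixed}
Run SUGM with $q_k=\rho_k=\rho$. Take $\rho\in[\rho_\circ,1)$ with R2, or $\rho\in[\rho_*,1)$ with
R3. Then $0\le V_{k+1}\le\rho^2V_k$ for all $k\ge1$. For all $N\ge1$,
\begin{equation}\label{fixedbound}
\frac\mu2\|\hat x^N-x^*\|^2\le\frac{4\rho^{2N}}{(1+\rho)^2}\big(F(x^0)-F_*\big).
\end{equation}
\end{theorem}
\begin{proof}
Multiply \eqref{primal} by $\rho$ and add \eqref{dual}. The terms
$\rho(1-\rho)\ip{Ax^k}{p^k}$ cancel, leaving $V_{k+1}\le\rho^2V_k$.

The numbers $\rho_\circ$ and $\rho_*$ are the roots in $(0,1)$ of
\begin{equation}\label{roots}
\kappa(1-\rho)^2=1+2\rho\qquad\text{and}\qquad\kappa(1-\rho)^2=1+2\rho+\rho^2,
\end{equation}
respectively. In both cases the assumption on $\rho$ is therefore equivalent to
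$(\kappa-1)(1-\rho)^2\le4\gamma\rho$. Using \eqref{s-z} and \eqref{norm}, we obtain
\[
V_k=\frac{(1+\rho)^2}{4\rho}\|z^k\|^2+D_k-\frac{(1-\rho)^2}{4\rho}\|A^\top p^k\|^2
\ge\frac{(1+\rho)^2}{4\rho}\|z^k\|^2\ge\frac{(1+\rho)^2}{4\rho}\|\hat x^k\|^2 .
\]
Finally, \eqref{init} and $\psi\ge0$ give
\[
V_1\le\rho\big(\|x^0\|^2+D_1\big)\le2\rho F(x^0).
\]
Hence $V_N\le2\rho^{2N-1}F(x^0)$, and \eqref{fixedbound} follows.
\end{proof}

\begin{remark}[Comparison of the factors]
The number $1-1/\sqrt\kappa$ solves $\kappa(1-\rho)^2=1$. Comparing this equation with
\eqref{ugmrate} and \eqref{roots} shows that
\[
\rho_*<\rho_\circ<\varrho_{\rm UGM}<1-1/\sqrt\kappa\qquad\text{for every }\kappa>1 .
\]
Our factors are the \emph{squares} of the first two numbers. One iteration with R2 thus has a
better guaranteed factor than two iterations of UGM-II or UGM-III. As $\kappa\to\infty$, R2 and R3
need fewer passes than TM by factors of $\sqrt3$ and $2$. They use $2/\sqrt3$ and $3/2$ times as
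many evaluations of $\nabla\ell$. If $\psi=0$, objective values converge at the same rates, because
$f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$.
\end{remark}

\section{SUGM with varying parameters \texorpdfstring{$q_k$ and $\rho_k$}{}}
The bound \eqref{fixedbound} involves the initial objective gap. Varying the parameters gives a
sharp bound in terms of the initial distance, which is the criterion used for ITEM.

\medskip
\noindent\textbf{Chebyshev parameter rule.} Start from $\alpha_0=1$ and $\beta_0=0$, and set
\begin{equation}\label{rule}
\alpha_{k+1}=\alpha_k+2\beta_k,\qquad\beta_{k+1}=\beta_k+\frac{2\alpha_{k+1}}{\kappa-1}
\qquad(k\ge0).
\end{equation}
For $k\ge1$, use R3 with $q_k=\alpha_k/\alpha_{k+1}$ and $\rho_k=\beta_k/\beta_{k+1}$. Both lie in
$(0,1)$.

\begin{lemma}\label{lem:cheb}
The numbers $t_k:=\alpha_k+\beta_k$ satisfy $t_k=T_k(\frac{\kappa+1}{\kappa-1})$ for all $k\ge0$.
\end{lemma}
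\begin{proof}
We have $t_0=1$ and $t_1=\frac{\kappa+1}{\kappa-1}$. By \eqref{rule},
$t_{k+1}-t_k=\beta_{k+1}+\beta_k$ and $\alpha_{k+1}+\alpha_k=2t_k$. Hence
\[
t_{k+1}-2t_k+t_{k-1}=\beta_{k+1}-\beta_{k-1}=\frac{4t_k}{\kappa-1},
\]
which is the Chebyshev recurrence at $\frac{\kappa+1}{\kappa-1}$.
\end{proof}

\begin{theorem}\label{thm:cheb}
Under the Chebyshev parameter rule, for all $N\ge1$,
\begin{equation}\label{chebbound}
\|\hat x^N-x^*\|\le\frac{\|x^0-x^*\|}{T_N(\frac{\kappa+1}{\kappa-1})}
=\frac{2\rho_*^N}{1+\rho_*^{2N}}\|x^0-x^*\| .
\end{equation}
\end{theorem}
\begin{proof}
Define
\[
U_k:=\alpha_k^2\|x^{k-1}\|^2-2\alpha_k\beta_k\ip{Ax^{k-1}}{p^k}+(\kappa-1)\beta_k^2D_k .
\]
Multiply \eqref{primal} by $\alpha_{k+1}^2$ and \eqref{dual} by $(\kappa-1)\beta_{k+1}^2$. By
\eqref{rule}, the results are
\begin{align*}
\alpha_{k+1}^2\|x^k\|^2+2\alpha_{k+1}\beta_k\ip{Ax^k}{p^k}
&\le\alpha_k^2\|x^{k-1}\|^2-2\alpha_k\beta_k\ip{Ax^{k-1}}{p^k},\\
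(\kappa-1)\beta_{k+1}^2D_{k+1}-2\alpha_{k+1}\beta_{k+1}\ip{Ax^k}{p^{k+1}}
&\le(\kappa-1)\beta_k^2D_k+2\alpha_{k+1}\beta_k\ip{Ax^k}{p^k}.
\end{align*}
Their sum is $U_{k+1}\le U_k$. Since $\alpha_1=1$ and $\beta_1=2/(\kappa-1)$, \eqref{init} gives
\[
U_1=\|x^0\|^2+\frac4{\kappa-1}\big(D_1-\ip{Ax^0}{p^1}\big)\le\|x^0\|^2 .
\]
Next, $\eta_k=\beta_k/t_k$, so $t_kz^k=\alpha_kx^{k-1}-\beta_kA^\top p^k$. Because
$D_k\ge\|p^k\|^2$,
\[
U_k=t_k^2\|z^k\|^2+\beta_k^2\big((\kappa-1)D_k-\|A^\top p^k\|^2\big)\ge t_k^2\|\hat x^k\|^2 .
\]
Lemma~\ref{lem:cheb} now gives the inequality in \eqref{chebbound}. The equality follows from
$\frac{\kappa+1}{\kappa-1}=\frac12(\rho_*+\rho_*^{-1})$.
\end{proof}

\section{Optimality of the bounds}
\subsection{Methods with one evaluation per pass}
Drori and Taylor \cite{DT22} prove the following. If $n\ge2N+1$, then for every deterministic
method with $N$ value-and-gradient queries and output $\hat x$, the supremum of
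$\|\hat x-x^*\|/\|x^0-x^*\|$ over $\mathcal F_{\mu,L}$ is at least $(1-1/\sqrt\kappa)^N$. Apply this
to \eqref{pro} with $A=I$ and $\psi=0$. It shows that one evaluation of the loss per pass cannot
beat the TM factor. By Theorem~\ref{thm:fixed}, two is the smallest whole number of evaluations per
pass that can.

\subsection{Methods with unlimited access to the loss}
The next theorem adapts Nemirovsky's argument for linear equations \cite{N92}. Its proof is in
Appendix~\ref{app}.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $\varepsilon\in(0,1)$ and $m,n\ge2N+2$. Consider a deterministic method that starts at
$x^0=0$, knows $\ell$ and $\psi$ completely, and returns $\hat x$ after at most $N$ products with
$A$ and at most $N$ products with $A^\top$. Each of the following inequalities holds for some
instance satisfying \eqref{norm}, with $\ell(v)=\frac12\|v-b\|^2$, $\psi=0$ and $x^*\ne0$:
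\begin{align}
\|\hat x-x^*\|^2&\ge(1-\varepsilon)\,\frac{\|x^0-x^*\|^2}{T_N(\frac{\kappa+1}{\kappa-1})^2},
\label{low0}\\
\frac\mu2\|\hat x-x^*\|^2&\ge(1-\varepsilon)\,\frac{4\rho_*^{2N}}{(1+\rho_*)^2}
\big(F(x^0)-F_*\big).\label{low1}
\end{align}
\end{theorem}

These match \eqref{chebbound}, and \eqref{fixedbound} at $\rho=\rho_*$. SUGM with R3 is therefore
exactly minimax optimal under both criteria, for every $N$. More evaluations, proximal maps or
higher derivatives of $\ell$ cannot reduce the worst-case number of passes.

\section{Concluding remarks}
Moving the stabilizing gradient step of UGM from $f$ to the loss removes the conflict between the
speed of the heavy-ball method and global convergence. Two evaluations of $\nabla\ell$ per pass
beat the optimal black-box rate, and three attain the optimal bounds for quadratics. All results
here are worst-case guarantees, and we report no numerical experiments. The following questions
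remain open.
\begin{enumerate}
\item[(i)] With two evaluations per pass, the optimal factor lies between $\rho_*^2$ and
$\rho_\circ^2$. We do not know its value, so we do not claim that the third evaluation is necessary.
\item[(ii)] The methods need $\mu$ and upper bounds on $L_\ell$ and $\|A\|$. Can these be estimated
during the run without losing the leading constant?
\item[(iii)] Both routines have fixed coefficients. Choosing them from observed inner products, in
the spirit of UGM-II and UGM-III, may help on favorable instances.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}
We treat both bounds together, with $\nu=0$ for \eqref{low0} and $\nu=1$ for \eqref{low1}. For
nodes $0<\lambda_0<\dots<\lambda_N$, define
\[
a_i:=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad
S:=\sum_{i=0}^N|a_i|\lambda_i^{\nu/2}.
\]
The sign of $a_i$ is $(-1)^i$. By Lagrange interpolation, $P(0)=\sum_ia_iP(\lambda_i)$ for every
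polynomial $P$ of degree at most $N$.

\begin{lemma}\label{lem:nodes}
Let $S_0:=T_N(\frac{\kappa+1}{\kappa-1})$ and $S_1:=\frac{1+\rho_*}2\rho_*^{-N}$. There are nodes
in $(1,\kappa]$ for which $S^{-2}\ge(1-\varepsilon)S_\nu^{-2}$.
\end{lemma}
\begin{proof}
Parametrize $[1,\kappa]$ increasingly by $\lambda=|1-\rho_*e^{-\mathrm i\phi}|^2/(1-\rho_*)^2$ with
$\phi\in[0,\pi]$. Then $\cos\phi=t(\lambda):=\frac{\kappa+1-2\lambda}{\kappa-1}$. Define the
polynomials
\[
Q_0(\lambda):=T_N(t(\lambda)),\qquad
Q_1(\lambda):=\frac{T_N(t(\lambda))-\rho_*T_{N-1}(t(\lambda))}{1-\rho_*}.
\]
Since $T_j(t(0))=\frac12(\rho_*^j+\rho_*^{-j})$, we have $Q_\nu(0)=S_\nu$. On $[1,\kappa]$,
\[
Q_\nu(\lambda)=\lambda^{\nu/2}\cos\Theta(\phi),\qquad
\Theta(\phi):=N\phi+\nu\arg(1-\rho_*e^{-\mathrm i\phi}).
\]
The function $\Theta$ is continuous, with $\Theta(0)=0$ and $\Theta(\pi)=N\pi$. Let $\lambda_i$
correspond to the first $\phi$ at which $\Theta=i\pi$. Then
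$1=\lambda_0<\dots<\lambda_N\le\kappa$ and $Q_\nu(\lambda_i)=(-1)^i\lambda_i^{\nu/2}$. Hence
$S=Q_\nu(0)=S_\nu$. Since $S$ is continuous in the nodes, moving $\lambda_0$ slightly to the right
proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A diagonal instance.} Take the nodes of Lemma~\ref{lem:nodes} and set
\[
B=\operatorname{diag}\big(\sqrt{\lambda_i-1}\big),\qquad H=I+B^2,\qquad
\bar x_i=\big(|a_i|\lambda_i^{-\nu/2}\big)^{1/2},\qquad\bar b=B^{-1}H\bar x .
\]
Then $\bar x$ minimizes $\frac12\|Bx-\bar b\|^2+\frac12\|x\|^2$. The objective gap at $0$ is
$\frac12\ip{\bar x}{H\bar x}$, and $\ip{\bar x}{H^\nu\bar x}=S$.

Let $\mathcal K$ be the span of $B\bar b,B^3\bar b,\dots,B^{2N-1}\bar b$. For $x\in\mathcal K$ we
have $\bar x-x=P(H)\bar x$ with $\deg P\le N$ and $P(0)=1$. The Cauchy--Schwarz inequality gives
$1=(\sum_ia_iP(\lambda_i))^2\le S\|P(H)\bar x\|^2$. Therefore
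\begin{equation}\label{krylov}
\|x-\bar x\|^2\ge S^{-1}=S^{-2}\ip{\bar x}{H^\nu\bar x}\qquad\text{for all }x\in\mathcal K .
\end{equation}

\emph{Bidiagonal form.} Apply Gram--Schmidt to $(B^{2j}\bar b)_{j=0}^N$ and to
$(B^{2j+1}\bar b)_{j=0}^N$. The diagonal entries of $B$ are distinct and positive, and $\bar b$ has
no zero entry. We thus obtain orthonormal bases $(\bar u_j)$ and $(\bar w_j)$ of $\R^{N+1}$, with
$\mathcal K=\operatorname{span}(\bar w_0,\dots,\bar w_{N-1})$. By construction,
$M_{ij}:=\ip{\bar u_i}{B\bar w_j}$ vanishes unless $i\in\{j,j+1\}$.

For orthonormal families $(u_i)_{i=0}^N$ in $\R^m$ and $(w_j)_{j=0}^N$ in $\R^n$, let
\[
A=\sum_{i,j}M_{ij}u_iw_j^\top,\qquad b=\|\bar b\|u_0 .
\]
This instance satisfies \eqref{norm}. Its minimizer is $x^*=\sum_j\ip{\bar w_j}{\bar x}w_j$. Its
initial distance and objective gap equal those of the diagonal instance.

\emph{A resisting oracle.} Fix $u_0$ in advance, which determines $\ell$. When the method requests
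its $(j+1)$-th product with $A^\top$, fix $w_j$ and $u_{j+1}$ as follows.
\begin{itemize}
\item Choose $w_j$ orthogonal to the earlier $w_i$ and to all vectors submitted to $A$ so far.
\item Choose $u_{j+1}$ orthogonal to the earlier $u_i$ and to all vectors submitted to $A^\top$ so
far, including the current one.
\end{itemize}
Because $M$ is bidiagonal, the answer to this query depends only on $u_0,\dots,u_j$ and
$w_0,\dots,w_j$. Likewise, a product with $A$ requested after $j$ products with $A^\top$ depends
only on $w_0,\dots,w_{j-1}$ and $u_0,\dots,u_j$. Every answer is thus determined when it is given,
and it agrees with the final matrix $A$.

When the method returns $\hat x$, the vector $w_N$ is still free. Fix the remaining vectors by the
same rules, and take the remaining $w_j$ orthogonal to $\hat x$ as well. Each choice is subject to
at most $2N+1$ orthogonality conditions, so the dimensions suffice. Then
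$x:=\sum_j\ip{w_j}{\hat x}\bar w_j$ lies in $\mathcal K$, and $\|\hat x-x^*\|\ge\|x-\bar x\|$.
Inequality \eqref{krylov} and Lemma~\ref{lem:nodes} give \eqref{low0} for $\nu=0$ and \eqref{low1}
for $\nu=1$.
\end{proof}

\end{document}
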